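# Convergence theorems for definable systems of generalized equilibrium problems with vanishing parameters in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the solution produced by the usual resolvent iteration for a cyclic system of generalized equilibrium problems in $\mathbb R^d$, with monotone bifunctions and inverse strongly monotone mappings, as the parameters tend to zero. Suppose that the data and the parameter curve are definable in an o-minimal structure (for example, semialgebraic), and that solutions exist and do not all escape to infinity. We prove that the solution produced by the iteration then converges to a solution of the summed problem. In particular, De Pierro's conjecture on the convergence of under-relaxed projection cycles, which is false for general compact convex sets, holds for definable convex sets whose least squares set is nonempty and bounded. The proof rests on a theorem about arbitrary nonexpansive mappings. Every convergent orbit in the unit ball of $\mathbb R^d$ lies in an invariant semialgebraic set that stays within $\delta$ of the orbit and whose complexity is bounded in terms of $d$ and $\delta$ alone.

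## 1 Introduction

Throughout, $\mathbb R^d$ carries the Euclidean inner product and $C\subset\mathbb R^d$ is nonempty, closed and convex. A mapping $T$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ is its fixed point set.

Take bifunctions $G_i:C\times C\to\mathbb R$, mappings $B_i:C\to\mathbb R^d$ and numbers $\mu_i>0$. We look for $(x_1,\dots,x_N)\in C^N$ such that, with $x_{N+1}=x_1$,

$$G_i(x_i,y)+\langle B_ix_{i+1},y-x_i\rangle+\frac1{\mu_i}\langle x_i-x_{i+1},y-x_i\rangle\ge0,\qquad\forall y\in C,\ 1\le i\le N.\tag{1.1}$$

For $N=2$ this is problem (1.4) of [1], the starting point of the present paper. If moreover $G_1=G_2=0$, it is the system of variational inequalities of Ceng, Wang and Yao [2]. The further choice $B_1=B_2$ gives Verma's system [3].

As in [1], each $B_i$ is $\beta_i$-inverse strongly monotone, that is, $\langle B_ix-B_iy,x-y\rangle\ge\beta_i\|B_ix-B_iy\|^2$ with $\beta_i>0$. Each bifunction $G$ satisfies:

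- (H1) $G(x,x)=0$;
- (H2) $G(x,y)+G(y,x)\le0$;
- (H3) $G(\cdot,y)$ is upper semicontinuous;
- (H4) $G(x,\cdot)$ is convex and lower semicontinuous.

Let $T^G_\mu$ denote the resolvent of $G$ (Lemma 2.1). Then (1.1) reads $x_i=S_ix_{i+1}$, and its solutions correspond to the fixed points of

$$\Gamma=S_1S_2\cdots S_N,\qquad S_i=T^{G_i}_{\mu_i}(I-\mu_iB_i).\tag{1.2}$$

The convergence theorems of [1, 2] keep the $\mu_i$ fixed. The solutions depend on these parameters, however. If $\mu_i\to0$ and $\mu_i/\sum_j\mu_j\to w_i$, then (1.1) formally becomes the single problem

$$\sum_{i=1}^Nw_i\bigl(G_i(x^*,y)+\langle B_ix^*,y-x^*\rangle\bigr)\ge0,\qquad\forall y\in C.\tag{1.3}$$

We ask whether the computed solution $\lim_n\Gamma^nu$ converges to a solution of (1.3).

One case of this question is well known. Let $C=\mathbb R^d$, $G_i=0$, $\mu_i=\varepsilon$ and $B_i=I-P_{C_i}$, where $P_{C_i}$ is the projection onto a nonempty closed convex set. Then (1.2) is the under-relaxed cyclic projection mapping

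$$\Gamma_\varepsilon=\bigl((1-\varepsilon)I+\varepsilon P_{C_1}\bigr)\cdots\bigl((1-\varepsilon)I+\varepsilon P_{C_N}\bigr),\tag{1.4}$$

and (1.3) describes the set $S$ of minimizers of $\Phi=\frac12\sum_i\operatorname{dist}(\cdot,C_i)^2$. De Pierro [4] conjectured that, when $S\neq\emptyset$, the limit cycles converge to a point of $S$ as $\varepsilon\to0$. Affine cases were settled by Censor, Eggermont and Gordon [5] and by Bauschke and Edwards [6]. Baillon, Combettes and Cominetti obtained the following result, which we state for projections in $\mathbb R^d$.

**Theorem 1.1** [7] *Suppose that $S\ne\emptyset$ and that $\operatorname{dist}(z,F(\Gamma_\varepsilon))\to0$ for every $z\in S$. Then, for every $u$, the limit $\lim_{\varepsilon\to0}\lim_n\Gamma_\varepsilon^nu$ exists and belongs to $S$.*

Cominetti, Roshchina and Williamson [8] later disproved the general conjecture, using three compact convex sets in $\mathbb R^3$. One of their sets has an infinitely oscillating boundary. Such behavior does not occur for semialgebraic sets or, more generally, for sets definable in an o-minimal structure.

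Definability settles the question at once if the fixed points are unique and bounded, because a bounded definable curve has a limit. Bolte, Gaubert and Vigeral [9] use this principle for nonexpansive mappings. It is not sufficient here. The function $\varepsilon\mapsto\lim_nT_\varepsilon^nu$ need not be definable when $T_\varepsilon$ is (Remark 3.1). Moreover, $F(\Gamma_\varepsilon)$ may tend to a proper subset of $S$ with more than one point (Remark 3.2). The limit then depends on motion over much longer times than $1/\varepsilon$, and for general bifunctions this motion may include fast rotations.

In this paper we prove three theorems.

1. Every convergent nonexpansive orbit in the unit ball is closely enclosed by an invariant semialgebraic set of bounded complexity (Theorem 3.1). No definability is assumed here.
2. For a definable family of nonexpansive iterations with convergent, uniformly bounded orbits, the limit point is a uniform limit of definable step functions of the parameter (Theorem 3.2).
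3. For definable data and parameter curves, our question has a positive answer provided that some solutions of (1.1) remain bounded (Theorem 3.3). No uniqueness, stability or qualification condition is needed.

Definable invariant sets for linear iterations were studied in [10]. We do not know an earlier complexity bound that is uniform over nonlinear nonexpansive mappings. Our proof adapts several classical ideas: nonexpansive dynamics is isometric on limit sets [11], approximate homomorphisms are close to exact ones [12], Fejér-type inequalities with enough test points give bounded variation [13], and almost periodic motion can be smoothed by positive kernels, as in Bochner–Fejér summation.

## 2 Preliminaries

We fix an o-minimal structure on the real field and call its sets and mappings *definable*; see [14]. Semialgebraic sets are definable, and so is every set described by a first-order formula involving definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals. A bounded definable function on $(0,1)$ has a limit at $0$. Besides the semialgebraic structure, one may take $\mathbb R_{\rm an,exp}$, which contains $\exp$, $\log$ and all bounded subanalytic sets.

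A subset of $\mathbb R^d$ has *complexity at most $k$* if it is a Boolean combination of at most $k$ sets $\{P>0\}$, where the $P$ are polynomials of degree at most $k$. The fibers of a fixed semialgebraic set have bounded complexity.

We call $T$ *averaged* if, for some $\kappa>0$ and all $x,y$ in its domain,

$$\|Tx-Ty\|^2\le\|x-y\|^2-\kappa\|(x-Tx)-(y-Ty)\|^2.\tag{2.1}$$

**Lemma 2.1** [15] *Let $G$ satisfy (H1)–(H4) and let $\mu>0$. For each $x\in\mathbb R^d$ there is exactly one $z=T^G_\mu x\in C$ with $G(z,y)+\mu^{-1}\langle z-x,y-z\rangle\ge0$ for all $y\in C$. The mapping $T^G_\mu$ satisfies (2.1) with $\kappa=1$.*

**Lemma 2.2** [13] *Compositions of averaged mappings are averaged. If $B$ is $\beta$-inverse strongly monotone and $0<\mu<2\beta$, then $I-\mu B$ is averaged. If an averaged mapping $T:C\to C$ has a fixed point, then each of its orbits converges to a fixed point.*

The next lemma is a local form of Hyers' stability theorem [12].

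**Lemma 2.3** *Let $f:\{1,\dots,L\}\to\mathbb R/\mathbb Z$ and $0\le\eta<1/4$. Suppose that $f(h+k)-f(h)-f(k)$ is within $\eta$ of $0$ whenever $h+k\le L$. Then $f(h)=h\omega+g(h)\pmod 1$ for some $\omega\in\mathbb R$ and some real function $g$ with $|g|\le3\eta$.*

*Proof* Let $c(h,k)\in[-\eta,\eta]$ represent $f(h+k)-f(h)-f(k)$. The identity
$$c(h,k)+c(h+k,1)=c(k,1)+c(h,k+1)$$
holds modulo $1$. Since $4\eta<1$, it holds exactly.

Choose a real representative $g(1)$ of $f(1)$ and put $g(h+1)=g(h)+g(1)+c(h,1)$. Then $g$ represents $f$, and induction on $k$ gives $g(h+k)-g(h)-g(k)=c(h,k)$. Subtract $h\omega$, where $\omega=g(L)/L$, so that $g(L)=0$.

Let $m=\max|g|=|g(h)|$. If $2h\le L$, then $2m\le m+\eta$. If $L/2<h<L$, then $|g(L-h)|\ge m-\eta$, and doubling $L-h$ gives $2(m-\eta)\le m+\eta$. Hence $m\le3\eta$. ∎

**Lemma 2.4** *Let $\gamma:[0,L]\to\mathbb R^d$ be $1$-Lipschitz, $L>0$, and let $0<r<r'$. There are an integer $M\ge2$ and numbers $r_0<\dots<r_{M-1}$ with the following properties, where $\Delta=L/M$ and $\gamma_j=\gamma(j\Delta)$:*

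*(i) $r+\Delta<r_0$ and $r_{M-1}+\Delta<r'$;*

*(ii) for any points $c_j\in\operatorname{conv}\gamma([j\Delta,(j+1)\Delta])$ and any $j\le M-2$,*
$$\|w-c_j\|\le r_j\ \text{ and }\ \|w-\gamma_{j+1}\|\le\|w-\gamma_j\|\quad\Longrightarrow\quad\|w-c_{j+1}\|<r_{j+1}.$$

*Proof* For $j\le M-2$ put $u_j=\gamma_{j+1}-\gamma_j$ and
$$e_j=\max_{0\le t\le2}\|\gamma((j+t)\Delta)-\gamma_j-tu_j\|.$$
The sum $\sum_je_j$ is a seminorm in $\gamma$, bounded by $4\int\|\gamma'\|$. It is $O(1/M)$ for smooth curves. By density in $W^{1,1}$, it tends to $0$ for our curve as $M\to\infty$.

Define $r_0=r+2\Delta$ and $r_{j+1}=r_j+5\Delta^2/r+2e_j$. Then (i) holds for large $M$.

The points $c_j$ and $c_{j+1}$ are within $e_j$ of $\gamma_j+[0,1]u_j$ and $\gamma_j+[1,2]u_j$, respectively. Thus $\|c_{j+1}-c_j-tu_j\|\le2e_j$ for some $t\in[0,2]$. The second hypothesis of (ii) says that $\langle w-\frac12(\gamma_j+\gamma_{j+1}),u_j\rangle\ge0$, so $\langle w-c_j,u_j\rangle\ge-\Delta^2$. Therefore
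$$\|w-c_j-tu_j\|^2\le r_j^2+8\Delta^2\le(r_j+4\Delta^2/r)^2,$$
and (ii) follows. ∎

We shall use ultraproducts over a free ultrafilter on $\mathbb N$, with the usual terminology of internal sets and Łoś's theorem [16]. We write ${}^\circ z$ for the standard part of a limited vector or matrix, and $z\approx z'$ if $z-z'$ is infinitesimal. For $h,n\in{}^*\mathbb N$, the notation $h\ll n$ means $h/n\approx0$. A nonempty bounded internal subset of ${}^*\mathbb N$ has a largest element.

## 3 Main results

We begin with the theorem on invariant sets.

**Theorem 3.1** *For every $d$ and $\delta>0$ there is an integer $k=k(d,\delta)$ with the following property. Let $D\subset\mathbb R^d$, let $T:D\to D$ be nonexpansive, and let $x_n=T^nx_0$ be a convergent orbit in the closed unit ball. Then there is a set $E\subset\mathbb R^d$ of complexity at most $k$ such that*
$$x_0\in E,\qquad T(E\cap D)\subset E,\qquad E\subset\bigcup_{n\ge0}\overline B(x_n,\delta).$$

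*Proof* We may assume that $\delta\le1$. Suppose that no $k$ works. Choose a counterexample for each $k$ and form their ultraproduct. This gives an internal nonexpansive mapping $T:D\to D$ and an orbit $(x_n)_{n\in{}^*\mathbb N}$ in the unit ball, with internal limit $x_\infty$. In particular,

$$\|x_{n+l}-x_{m+l}\|\le\|x_n-x_m\|,\qquad n,m,l\in{}^*\mathbb N.\tag{3.1}$$

Let $Y(n)\subset\mathbb R^d$ be the closure of $\{{}^\circ x_m:m\ge n\}$, and put $Y=Y(0)$. For compact $Z\subset\mathbb R^d$ and real $r>0$, let $[Z]_r$ be the set of limited $z$ with $\operatorname{dist}({}^\circ z,Z)\le r$.

Call a subset of ${}^*\mathbb R^d$ *tame* if it is a fiber, at a hyperreal parameter, of the extension of a standard semialgebraic set. Finite unions of tame sets are tame. For $X,X'\subset{}^*\mathbb R^d$, write $X\rightsquigarrow X'$ if there is a tame set $E\subset[Y]_{\delta/2}$ with
$$X\subset E\cup X',\qquad T\bigl((E\setminus X')\cap D\bigr)\subset E\cup X'.$$
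This relation holds when $X\subset X'$, with $E=\emptyset$. It is transitive: take the union of the two tame sets.

It suffices to prove that $\{x_0\}\rightsquigarrow\emptyset$. Indeed, Łoś's theorem then provides sets of bounded complexity satisfying the conclusion for infinitely many of our counterexamples, which is a contradiction. The argument has six steps.

**Step 1.** *Time splits into finitely many intervals, each with a fixed group of fast motions.*

Let $n$ be unlimited and $h\ll n$. Given a real $\eta>0$, there are standard $j<j'$ with $\|x_{jh}-x_{j'h}\|\le\eta$. Since $jh\le n$, (3.1) gives $\|x_{m+(j'-j)h}-x_m\|\le\eta$ for all $m\ge n$. Hence, for $m,m'\ge n$,
$$\|x_m-x_{m'}\|\ge\|x_{m+h}-x_{m'+h}\|\ge\|x_{m+(j'-j)h}-x_{m'+(j'-j)h}\|\ge\|x_m-x_{m'}\|-2\eta.$$
So ${}^\circ x_m\mapsto{}^\circ x_{m+h}$ defines an isometry of $Y(n)$ into itself. It is onto because $Y(n)$ is compact, and therefore $Y(n+h)=Y(n)$. It extends uniquely to an affine isometry $\chi_n(h)$ of $V(n)=\operatorname{aff}Y(n)$, and
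$$\chi_n(h+h')=\chi_n(h)\chi_n(h').$$

Let $\mathcal G(n)$ be the closure of $\{\chi_n(h):h\ll n\}$. It is a closed commutative subsemigroup of the compact group of isometries of $V(n)$ that preserve $Y(n)$. Hence it is a compact abelian Lie group. If it has $q$ components, division of $h$ by $q$ with remainder shows that it is generated by its identity component and $\chi_n(1)$.

For $n\le n'$ we have $V(n')\subset V(n)$. If these spaces are equal, then $\chi_{n'}(h)=\chi_n(h)$ for $h\ll n$, so $\mathcal G(n)\subset\mathcal G(n')$. If the groups also have the same dimension, they are equal by the preceding paragraph.

The pair $(\dim V(n),-\dim\mathcal G(n))$ is thus lexicographically nonincreasing, and it takes finitely many values. Consequently, the unlimited integers split into finitely many consecutive, possibly external, intervals $I_1<\dots<I_s$ on each of which $V(n)$ and $\mathcal G(n)$ are constant. Put $I_0=\mathbb N$. No $I_i$ has a largest element, since unlimited $n$ and $n+1$ have the same space and group.

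Define $O(n)=\{{}^\circ x_n\}$ for $n\in I_0$. For unlimited $n$, define
$$O(n)=\mathcal G(n)\,{}^\circ x_n=\overline{\{{}^\circ x_{n+h}:h\ll n\}}\subset Y.$$
In Steps 2–5 we fix $a\le b$ in one interval $I_i$, $i\ge1$, and prove that

$$[O(a)]_r\rightsquigarrow[O(b)]_{r'}\qquad\text{whenever }0<r<r'\le\delta/2.\tag{3.2}$$

Write $V=V(b)$, $\mathcal G=\mathcal G(b)$ and $\chi=\chi_b$. Move the origin to a fixed point of $\mathcal G$ in $\operatorname{conv}Y(b)$, so that now $\|x_n\|\le2$. Letting $\mathcal G$ act trivially on $V^\perp$, we regard it as a group of orthogonal $d\times d$ matrices. Choose $m_0,\dots,m_p\ge b$ such that the points ${}^\circ x_{m_\nu}$ form an affine basis of $V$.

**Step 2.** *There is $U\in{}^*\mathcal G$ with ${}^\circ(U^h)=\chi(h)$ for all $h\ll b$.*

Choose internally an element $\tilde\chi(h)\in{}^*\mathcal G$ minimizing $g\mapsto\sum_\nu\|gx_{m_\nu}-x_{m_\nu+h}\|$. Then ${}^\circ\tilde\chi(h)=\chi(h)$ for $h\ll b$.

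The group $\mathcal G$ is a product of finitely many circles and a finite abelian group, so we can define $U$ one factor at a time. In the finite factor we take the component of $\chi(1)$. This works by division of $h$ with remainder by the order of that factor.

Let $f$ be a circle component of $\tilde\chi$. The hypothesis of Lemma 2.3 holds with $\eta=1/20$ for every $L\ll b$. Apply the lemma with the largest $L\le b$ for which it holds. We obtain $f(h)=h\omega+g(h)$ modulo $1$, with $|g(h)|\le3/20$, for all $1\le h\ll b$.

For such $h,h'$, the number $g(h+h')-g(h)-g(h')$ is infinitesimal modulo $1$ and has modulus at most $9/20$. It is therefore infinitesimal. Thus $jg(h)\approx g(jh)$ for every standard $j\ge1$, which forces $g(h)\approx0$. We take $\omega$ as this component of $U$.

**Step 3.** *After removing the rotation, the orbit on $[a,b]$ follows a rectifiable curve.*

For $n\ge a$ put $\tilde y_n=U^{-n}x_n$ and $y_n={}^\circ\tilde y_n$. Then $\mathcal Gy_n\subset Y(a)\subset V$, and $O(n)=\mathcal Gy_n$ for $a\le n\le b$. By Steps 1 and 2,

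$$y_{n+h}=y_n\qquad\text{if }n\ge a,\ h\ll\min\{n,b\}.\tag{3.3}$$

We also have

$$\|y_{n+l}-gy_{m+l}\|\le\|y_n-gy_m\|,\qquad n,m\ge a,\ l\in{}^*\mathbb N,\ g\in\mathcal G.\tag{3.4}$$

To see this, apply (3.1) to $n$ and $m+h$, where $h\ll a$, and use (3.3). This proves (3.4) for $g={}^\circ(U^{m-n})\chi(h)$. These elements are dense in $\mathcal G=\mathcal G(a)$.

Fix $\nu$, and for real $t\ge0$ put $\psi(t)={}^\circ(U^{m_\nu})\,y_{m_\nu+\lfloor tb\rfloor}$. By (3.3), the underlying internal function takes infinitely close values at infinitely close arguments. Hence $\psi$ is continuous. Also $\psi(0)={}^\circ x_{m_\nu}$.

Let $a\le n\le n'\le b$ and $\tau={}^\circ((n'-n)/b)$. By (3.3) and (3.4),
$$\|y_{n'}-\psi(t+\tau)\|^2\le\|y_n-\psi(t)\|^2.$$
Average this over $0\le t\le\sigma$, and let $v_\nu$ be the mean of $\psi$ on $[0,\sigma]$. All squared distances in $Y$ are at most $4$, so removing the shift $\tau$ changes the left average by at most $4\tau/\sigma$. The variance of $\psi$ then cancels from both sides, and we get

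$$\|y_{n'}-v_\nu\|^2\le\|y_n-v_\nu\|^2+4\tau/\sigma.\tag{3.5}$$

Choose the real number $\sigma>0$ so small that $v_0,\dots,v_p$ is still an affine basis of $V$. By (3.5), the functions
$$\ell_\nu(n)={}^\circ\Bigl(\frac{4n}{\sigma b}-\|\tilde y_n-v_\nu\|^2\Bigr)$$
are nondecreasing on $[a,b]$. Moreover, $\ell_\nu(n)-\ell_0(n)=2\langle y_n,v_\nu-v_0\rangle+\text{const}$. Hence, for a large real constant $A$, the function $\ell(n)=A\sum_\nu(\ell_\nu(n)-\ell_\nu(a))$ satisfies
$$\|y_{n'}-y_n\|\le\ell(n')-\ell(n),\qquad a\le n\le n'\le b.$$

Put $L=\ell(b)$. The function $\ell$ is the standard part of an internal sequence with infinitesimal increments, so it takes every value in $[0,L]$. Therefore $y_n=\gamma(\ell(n))$ for a $1$-Lipschitz curve $\gamma:[0,L]\to V$.

If $L=0$, then $O(a)=O(b)$ and (3.2) is trivial. From now on, assume that $L>0$.

**Step 4.** *For each real $\eta>0$ there is an internal family of polynomials $P_n(\theta,z)$, $a\le n\le b$, whose degrees have a standard bound, such that for all $\theta\in{}^*\mathcal G$*

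$$P_{n+1}(U\theta,Tz)\le P_n(\theta,z)\qquad(z\in D,\ a\le n<b),\tag{3.6}$$

$$\bigl|P_n(\theta,z)-\|z-\theta\tilde y_n\|^2\bigr|\le\frac\eta{10}(1+\|z\|^2)\qquad(z\in{}^*\mathbb R^d).\tag{3.7}$$

Let $dg$ be the Haar probability measure on $\mathcal G$. The function $d+\operatorname{tr}g$ is nonnegative on $\mathcal G$ and has its only maximum at $I$. A suitable multiple $K$ of a high power of it therefore satisfies
$$K\ge0,\qquad\int K\,dg=1,\qquad\Bigl\|I-\int K(g)\,g\,dg\Bigr\|<\eta/20.$$

Since $\mathcal G$ is simultaneously diagonalizable over $\mathbb C$, the function $K$ and the entries of $K(g)g$ are linear combinations of finitely many characters. For each nontrivial character $\xi$ among these, there is $h_\xi\ll a$ with $\xi(\chi(h_\xi))\ne1$, because $\mathcal G=\mathcal G(a)$. Hence $h_\xi|1-\xi(U)|$ is not infinitesimal.

Choose an unlimited $Q\ll a$ with $h_\xi\ll Q$ for all these $\xi$. Summing the geometric series gives $Q^{-1}\sum_{h=0}^{Q-1}\xi(U^h)\approx0$. Now define
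$$P_n(\theta,z)=\frac1Q\sum_{h=0}^{Q-1}K(\theta^{\mathsf T}U^{n+h})\,\|z-x_{n+h}\|^2.$$

Inequality (3.6) holds exactly, because $K\ge0$ and $\|Tz-x_{n+h+1}\|\le\|z-x_{n+h}\|$.

By (3.3), $x_{n+h}\approx U^{n+h}\tilde y_n$ for all $h<Q$. Write $P_n=\alpha\|z\|^2-2\langle v,z\rangle+\beta$. The choice of $Q$ gives
$$\alpha\approx1,\qquad\beta\approx\|\tilde y_n\|^2,\qquad v\approx\theta\Bigl(\int K(g)\,g\,dg\Bigr)\tilde y_n.$$
Since $\|\tilde y_n\|\le2$ and $2\|z\|\le1+\|z\|^2$, we obtain (3.7).

**Step 5.** *Relation (3.2) holds.*

Apply Lemma 2.4 to $\gamma$, $r$ and $r'$. Choose $a=n_0<\dots<n_M=b$ with $\ell(n_j)=j\Delta$. Let $\tilde c_j$ be the mean of $\tilde y_n$ over $n_j<n\le n_{j+1}$, and put $c_j={}^\circ\tilde c_j$. Then $c_j\in\operatorname{conv}\gamma([j\Delta,(j+1)\Delta])$.

By Lemma 2.4 and compactness, there is a real $\eta\in(0,1/2)$ such that

$$(r+\Delta)^2+\eta<r_0^2,\qquad\sqrt{r_{M-1}^2+\eta}+\Delta<r',\tag{3.8}$$

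and such that, for $j\le M-2$,

$$\|w-c_j\|^2\le r_j^2+\eta,\ \ \|w-\gamma_{j+1}\|^2\le\|w-\gamma_j\|^2+2\eta\ \Longrightarrow\ \|w-c_{j+1}\|^2<r_{j+1}^2-\eta.\tag{3.9}$$

Take the polynomials of Step 4 for this $\eta$. For $0\le j<M$ put
$$R_j(\theta,z)=\frac1{n_{j+1}-n_j}\sum_{n_j<n\le n_{j+1}}\bigl(P_n(\theta,z)-\|\tilde y_n-\tilde c_j\|^2\bigr),$$
$$E_j=\{z:R_j(\theta,z)\le r_j^2\text{ for some }\theta\in{}^*\mathcal G\},\qquad E=\bigcup_jE_j.$$
Each $R_j$ is a polynomial of standard degree, and the compact matrix group $\mathcal G$ is a real algebraic set. By the Tarski–Seidenberg theorem, $E$ is tame.

By (3.7), $R_j(\theta,z)$ differs from $\|z-\theta\tilde c_j\|^2$ by at most $\eta(1+\|z\|^2)/10$. If $\|z\|\ge3$, this gives $R_j\ge(1-\eta)(\|z\|-2)^2>r_j^2$. So $E$ lies in the ball of radius $3$. For $\|z\|\le3$ and $w={}^\circ(\theta^{-1}z)$, we have

$$\bigl|{}^\circ R_j(\theta,z)-\|w-c_j\|^2\bigr|\le\eta,\qquad\bigl|{}^\circ P_{n_j}(\theta,z)-\|w-\gamma_j\|^2\bigr|\le\eta.\tag{3.10}$$

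The point $c_j$ is within $\Delta$ of both $\gamma_j$ and $\gamma_{j+1}$. Hence (3.8) and (3.10) yield
$$[O(a)]_r\subset E_0,\qquad E\subset[Y]_{r'},\qquad E_{M-1}\subset[O(b)]_{r'}.$$

Let $z\in E\cap D$ lie outside $[O(b)]_{r'}$. Take the largest $j$ with $z\in E_j$, and a corresponding $\theta$. Then $j\le M-2$. If $P_{n_j}(\theta,z)>P_{n_{j+1}}(\theta,z)$, then (3.9) and (3.10) give $z\in E_{j+1}$, contrary to the choice of $j$. So $P_{n_j}(\theta,z)\le P_{n_{j+1}}(\theta,z)$, and summing (3.6) gives
$$R_j(U\theta,Tz)\le R_j(\theta,z)+\frac{P_{n_j}(\theta,z)-P_{n_{j+1}}(\theta,z)}{n_{j+1}-n_j}\le r_j^2.$$
Thus $Tz\in E_j$. This proves (3.2).

**Step 6.** *We have $\{x_0\}\rightsquigarrow\emptyset$.*

Return to the original coordinates. Put $\rho=\delta/(4s+4)$ and fix $t_i\in I_i$ for each $i$. Cover the unit ball by finitely many standard sets of diameter at most $\rho$.

Let $i<s$. For one of these sets, say $Z$, the set $\{n\in I_i:x_n\in{}^*Z\}$ is cofinal in $I_i$. Choose $b_i\ge t_i$ in it, and let $a_{i+1}$ be the largest $n\le t_{i+1}$ with $x_n\in{}^*Z$. Since $I_i$ has no largest element, $a_{i+1}\in I_{i+1}$.

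We have $\|x_{b_i}-x_{a_{i+1}}\|\le\rho$. By (3.1), every point of $O(b_i)$ is therefore within $\rho$ of $O(a_{i+1})$.

Finally, choose $b_s\ge t_s$ so large that $x_n\approx x_\infty$ for all $n\ge b_s$. Then $O(b_s)=\{{}^\circ x_\infty\}$, and $a_i\le b_i$ for $1\le i\le s$. We obtain
$$\{x_0\}\rightsquigarrow[O(b_0)]_\rho\subset[O(a_1)]_{2\rho}\rightsquigarrow[O(b_1)]_{3\rho}\subset\cdots\rightsquigarrow[O(b_s)]_{(2s+1)\rho}\rightsquigarrow\emptyset.$$
The first arrow uses the finite set $\{x_0,\dots,x_{b_0}\}$. The middle arrows are instances of (3.2). The last uses the closed ball with center $x_\infty$ and radius $\delta/2$, which is invariant because $\|Tz-x_\infty\|\le\|z-x_\infty\|$. Transitivity finishes the proof. ∎

We now turn to families of mappings.

**Theorem 3.2** *Let $\Lambda\subset\mathbb R^m$ be definable. For $\lambda\in\Lambda$, let $T_\lambda$ be a nonexpansive self-mapping of a closed set $D_\lambda\subset\mathbb R^d$, and let $u_\lambda\in D_\lambda$. Suppose that:*

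*(i) the mappings $(\lambda,x)\mapsto T_\lambda x$ and $\lambda\mapsto u_\lambda$ are definable;*

*(ii) all the orbits $(T_\lambda^nu_\lambda)_n$ lie in one ball, and each converges to a point $p(\lambda)$.*

*Let $\mathcal O(\lambda)$ be the closure of the orbit. Then, for every $\delta>0$, there is a finite definable partition of $\Lambda$ such that any $\lambda,\lambda'$ in the same piece satisfy*
$$\|p(\lambda)-p(\lambda')\|\le\delta,\qquad d_{\rm Hausdorff}(\mathcal O(\lambda),\mathcal O(\lambda'))\le\delta.$$
*In particular, along every definable curve $\lambda:(0,1)\to\Lambda$, both $p(\lambda(\varepsilon))$ and $\mathcal O(\lambda(\varepsilon))$ converge as $\varepsilon\to0$.*

*Proof* After scaling, we may assume that the orbits lie in the unit ball. Put $\eta=\delta/7$ and $k=k(d,\eta)$, and fix a finite $\eta$-net $\mathcal N$ of the ball.

For $Z\subset\mathcal N$, let $\Lambda_Z$ be the set of $\lambda$ for which some set $E$ of complexity at most $k$ satisfies
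$$u_\lambda\in E,\qquad T_\lambda(E\cap D_\lambda)\subset E,\qquad E\subset\bigcup_{z\in Z}\overline B(z,2\eta).$$
Such a set $E$ is specified by a bounded number of real coefficients and one of finitely many Boolean patterns. Hence $\Lambda_Z$ is definable. For $z\in\mathcal N$, the set $\Lambda^z=\{\lambda:F(T_\lambda)\cap\overline B(z,\eta)\ne\emptyset\}$ is definable too.

Take the partition generated by all these sets, and let $\lambda,\lambda'$ lie in one piece. Put $Z=\{z\in\mathcal N:\operatorname{dist}(z,\mathcal O(\lambda))\le\eta\}$. Theorem 3.1 gives $\lambda\in\Lambda_Z$, so $\lambda'\in\Lambda_Z$. Hence $\mathcal O(\lambda')$ lies within $3\eta$ of $\mathcal O(\lambda)$. By symmetry, their Hausdorff distance is at most $3\eta$.

Choose $z\in\mathcal N$ within $\eta$ of the fixed point $p(\lambda')$. Then $\lambda'\in\Lambda^z$, so $\lambda\in\Lambda^z$. Thus some $q\in F(T_\lambda)$ is within $2\eta$ of $p(\lambda')$. Also, some $v\in\mathcal O(\lambda)$ is within $3\eta$ of $p(\lambda')$. The distance to $q$ does not increase along the orbit of $T_\lambda$, so
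$$\|p(\lambda)-q\|\le\|v-q\|\le5\eta.$$
Therefore $\|p(\lambda)-p(\lambda')\|\le7\eta=\delta$.

A definable curve stays in a single piece for all small $\varepsilon$. The last assertion thus follows from Cauchy's criterion. ∎

We can now answer the question of Section 1.

**Theorem 3.3** *Let $C\subset\mathbb R^d$ be nonempty, closed and convex. For $1\le i\le N$, let $G_i$ satisfy (H1)–(H4), let $B_i$ be $\beta_i$-inverse strongly monotone, and let $\mu_i:(0,1)\to(0,2\beta_i)$ tend to $0$ as $\varepsilon\to0$. Suppose that:*

*(i) $C$ and all the $G_i$, $B_i$ and $\mu_i$ are definable;*

*(ii) for some sequence $\varepsilon_k\to0$, the systems (1.1) with parameters $\mu_i(\varepsilon_k)$ have a bounded sequence of solutions.*

*Let $u\in C$, and let $\Gamma_\varepsilon$ be the mapping (1.2) with parameters $\mu_i(\varepsilon)$. Then, for all small $\varepsilon$, the iterates $\Gamma_\varepsilon^nu$ converge to the first component of a solution $(x_1(\varepsilon),\dots,x_N(\varepsilon))$ of (1.1). As $\varepsilon\to0$, all the $x_i(\varepsilon)$ converge to one point $x^*$. This point solves (1.3) with $w_i=\lim\mu_i/\sum_j\mu_j$.*

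Condition (ii) is necessary for the conclusion. By Brouwer's theorem, it holds whenever $C$ is bounded.

*Proof* The limits $w_i$ exist by definability. Let $R$ bound the solutions in (ii). The set of $\varepsilon$ for which (1.1) has a solution $(z_1,\dots,z_N)$ with all $\|z_i\|\le R$ is definable and accumulates at $0$. It therefore contains an interval $(0,\varepsilon_0)$.

For these $\varepsilon$, Lemmas 2.1 and 2.2 show that $\Gamma_\varepsilon^nu$ converges to a fixed point $x_1(\varepsilon)$. By comparison with $(z_i)$, the orbit and all the $x_i(\varepsilon)$ have norm at most $\|u\|+2R$. The resolvents are given by first-order formulas, so the family $\Gamma_\varepsilon$ is definable. Theorem 3.2 now gives $x_1(\varepsilon)\to x^*$ for some $x^*\in C$.

Multiply the $i$th inequality of (1.1) by $\mu_i$, sum over $i$ with the same $y$, and use (H2). We get

$$\frac12\sum_i\|x_i-x_{i+1}\|^2+\sum_i\mu_i\bigl(G_i(y,x_i)+\langle B_ix_{i+1},x_i-y\rangle\bigr)\le0.\tag{3.11}$$

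By (H4), $G_i(y,\cdot)$ is bounded below on bounded subsets of $C$. Each $B_i$ is Lipschitz. Hence (3.11) gives $x_i-x_{i+1}\to0$, and every $x_i(\varepsilon)$ tends to $x^*$.

Put $G=\sum_iw_iG_i$ and $v=\sum_iw_iB_ix^*$. Divide (3.11) by $\sum_j\mu_j$ and take the lower limit. This yields
$$G(y,x^*)\le\langle v,y-x^*\rangle,\qquad\forall y\in C.$$
For $y_t=x^*+t(y-x^*)$ with $0<t<1$, conditions (H1) and (H4) give
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)t\langle v,y-x^*\rangle.$$
Divide by $t$, let $t\to0$ and use (H3). The result is (1.3). ∎

Two consequences follow. The first concerns De Pierro's conjecture.

**Corollary 3.1** *Let $C_1,\dots,C_N\subset\mathbb R^d$ be nonempty, closed, convex and definable, and let $\Gamma_\varepsilon$ be given by (1.4). Suppose that one of the following holds:*

*(a) the least squares set $S$ is nonempty and bounded, as is the case when some $C_i$ is bounded;*

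*(b) all the $C_i$ are polyhedra.*

*Then, from every starting point, the limit cycle exists for all small $\varepsilon$ and converges to a single point of $S$ as $\varepsilon\to0$.*

*Proof* By Theorem 3.3 and Brouwer's theorem, it suffices to find a nonempty compact convex set that is invariant under $\Gamma_\varepsilon$ for all small $\varepsilon$.

In case (a), the convex function $\Phi$ is coercive. So there is $R$ such that $\langle\nabla\Phi(x),x\rangle\ge\Phi(x)-\Phi(0)\ge1$ for $\|x\|\ge R$. On $\overline B(0,R+1)$ we have $\Gamma_\varepsilon x=x-\varepsilon\nabla\Phi(x)+O(\varepsilon^2)$ uniformly. Hence this ball is invariant for small $\varepsilon$.

In case (b), consider the projections onto the affine hulls of the faces of the $C_i$. Let $X$ be the set of images of $0$ under finite products of these projections. By Meshulam's theorem [17], every sequence of successive projections onto members of a finite family of affine subspaces of $\mathbb R^d$ is bounded. It follows that $X$ is bounded. Otherwise, since every product $\Pi$ satisfies $\|\Pi x\|\ge\|\Pi0\|-\|x\|$, concatenating products would give an unbounded sequence.

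The set $\overline{\operatorname{conv}}\,X$ is invariant under these affine projections. For each $x$, the point $P_{C_i}x$ is the image of $x$ under one of them. Hence $\overline{\operatorname{conv}}\,X$ is invariant under $\Gamma_\varepsilon$. ∎

The second consequence concerns the scheme of [1], with frozen parameters and without its viscosity term. For nonexpansive $T_1,\dots,T_m:C\to C$ and weights $\lambda_j\in(0,1)$, the $W$-mapping is $W=U_m$, where $U_0=I$ and $U_j=\lambda_jT_jU_{j-1}+(1-\lambda_j)I$. We write $T_r^{(\Theta,\varphi)}$ for the resolvent of $\Theta(x,y)+\varphi(y)-\varphi(x)$.

**Corollary 3.2** *Let $C\subset\mathbb R^d$ be compact and convex, and let $G_i$, $B_i$ and $T_j$ be as above. Let $\Theta$ satisfy (H1)–(H4), let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $A$ be $\zeta$-inverse strongly monotone. Suppose that all these data are definable. Let $\lambda_j\in(0,1)$, $\mu_i\in(0,2\beta_i)$ and $r\in(0,2\zeta)$ be definable functions of $\varepsilon$. Then*
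$$\lim_{\varepsilon\to0}\ \lim_{n\to\infty}\bigl(W\,\Gamma\,T_r^{(\Theta,\varphi)}(I-rA)\bigr)^nu$$
*exists for every $u\in C$. The constituent problems need not have a common solution, and the parameters may tend to zero at different rates.*

*Proof* Since $C$ is bounded, $T_r^{(\Theta,\varphi)}$ is single-valued and firmly nonexpansive [1, Lemma 2.1]. The mapping $W$ is averaged because $\lambda_m<1$. The displayed product is therefore a definable family of averaged self-mappings of $C$. Apply Brouwer's theorem, Lemma 2.2 and Theorem 3.2. ∎

**Remark 3.1** The function $p$ in Theorem 3.2 need not be definable in any o-minimal structure. The mappings
$$T_\varepsilon x=x-\min\{\varepsilon,\tfrac32\max\{x,0\}\},\qquad0<\varepsilon<1,$$
form a semialgebraic family of averaged mappings of $\mathbb R$. The orbit of $1$ has limit $0$ if $1/\varepsilon$ is an integer, and a negative limit otherwise. So the zero set of $p$ is infinite and discrete.

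**Remark 3.2** The following semialgebraic variant of the geometry in [8] is covered neither by Theorem 1.1 nor by a uniqueness argument. Let $\mathbb D$ be the closed unit disc and let $K_0\subsetneq K_1$ be closed discs. In $\mathbb R^2\times\mathbb R^2$ put
$$C_1=\{(-2,2)\}\times K_1,\qquad C_2=\{(2,2)\}\times K_1,\qquad C_3=\operatorname{conv}\bigl((\mathbb D\times K_0)\cup(\{(0,1)\}\times K_1)\bigr).$$
Then $S=\{(0,5/3)\}\times K_1$.

The planar problem for the two points and $\mathbb D$ has a unique cycle, which tends to $(0,5/3)$. Its projection onto $\mathbb D$ is not $(0,1)$. Otherwise the first coordinate would be $0$ before and after that step, while the other two steps would change it by $\pm2\varepsilon^2$.

Pairing the planar cycle with a point of $K_0$ gives a cycle of (1.4). By (2.1), all cycles have the same increments, and hence the same planar part. The fiber of $C_3$ over any boundary point of $\mathbb D$ other than $(0,1)$ is $K_0$. So for small $\varepsilon$ there are no other cycles, and $F(\Gamma_\varepsilon)$ tends to $\{(0,5/3)\}\times K_0$. Corollary 3.1 still gives convergence from every starting point.

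**Remark 3.3** By [8], definability cannot be dropped from Theorems 3.2 and 3.3 or from Corollary 3.1(a). All our results are finite-dimensional. The proof of Theorem 3.1 is by contradiction, so it gives neither an explicit value of $k(d,\delta)$ nor a rate of convergence.
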